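# Mixing properties of the intensity of nonstationary INGARCH processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counts of a Poisson-INGARCH process are known to remain absolutely regular under a strong trend. We ask whether a trend can make the intensity process mixing as well. The answer depends on the arithmetic of the feedback matrix $A$. For deterministic, Poisson or binomial covariates whose trend $\gamma_t$ has growth factor $g$, the intensity is mixing if and only if the eigenvalues of $A$ are algebraic integers with all conjugates of modulus less than $\sqrt g$. In this case we find the exact exponential rate. We also give a necessary and sufficient condition when the covariates contain a continuous perturbation of size $\gamma_t^{-w}$. For the univariate model with a deterministic trend it reads $w\le (r-1)/2$. Here $r$ is the degree of $A$ if $A$ is algebraic, $r=m$ if $A$ is a $U_m$-number in Mahler's classification, and $r=\infty$ otherwise. Whenever mixing fails, all strong mixing coefficients equal $1/4$.

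*2020 Mathematics Subject Classification:* Primary 60J05; secondary 62M10, 11J13.
*Short title:* Mixing of INGARCH intensities.

## 1. Introduction

A Poisson-INGARCH process consists of counts $X_t$ and intensities $\lambda_t$. The intensity is both the Markov state and the one-step forecast, but mixing results usually concern the counts alone. Neumann (2011) proved absolute regularity of the counts in the stationary contractive case. In his Remark 3 he gave a specification whose intensity is not strongly mixing. As in the autoregression of Andrews (1984), the innovations are discrete and the past can be read off the present state. Fokianos et al. (2009) and Fokianos et al. (2020) avoid this obstacle by adding a small continuous perturbation to the intensity.

Covariates with a trend were studied by Doukhan, Leucht and Neumann (2022) in the univariate case. Debaly, Neumann and Truquet (2023) treated the multivariate recursion $\lambda_{t+1}=A\lambda_t+BX_t+Z_t$. They obtained geometric absolute regularity of the counts for deterministic, Poisson or binomial covariates of arbitrary size, provided that $\rho(\sqrt A+2\sqrt B)<1$, with square roots taken entrywise. Neither paper proves mixing of the intensity.

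Under a trend, the innovations spread over more and more integers and become asymptotically Gaussian. It is therefore natural to ask: *can a trend make the intensity mixing, and how much continuous noise is needed if it does not?* We are not aware of earlier work on this question.

We answer it for the three types of covariates just mentioned, under the stability condition $\rho(A+B)<1$ and a nondegeneracy assumption. A subexponential trend alone never suffices. An exponential trend can suffice, but in dimension one only for a countable dense set of values of $A$. With a continuous perturbation of size $\gamma_t^{-w}$, there is a threshold for $w$ which depends neither on the trend nor on the law of the perturbation. A perturbation which vanishes too fast can even destroy mixing that is present without it.

Our proofs use the counts as integer-valued controls which steer one copy of the intensity onto another. Reachability by discrete controls is studied in a deterministic setting by Bicchi, Marigo and Piccoli (2002). The use of algebraic conjugates is familiar from Bernoulli convolutions; see Garsia (1962). The link between Mahler's classification and simultaneous approximation to the powers of a number is due to Schleischitz (2017), and Theorem 2.3 adapts his approach to matrices.

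Section 2 contains the model and three theorems, and Section 3 applies them to the univariate model. The proofs are given in Section 4 and use two lemmas from Section 5.

## 2. Main results

### 2.1. The model

Let $A$ and $B$ be $(d\times d)$-matrices with non-negative entries, and let $\lambda_0\in(0,\infty)^d$ be non-random. For $t\in\mathbb N_0$, let
$$
X_t\mid\mathcal F_{t-1}\sim \mathrm{Poi}(\lambda_t),\qquad \lambda_{t+1}=A\lambda_t+BX_t+Z_t,\qquad Z_t=N_t+\delta_tU_t. \tag{2.1}
$$
Here $\mathrm{Poi}(\lambda_t)$ has independent components, $\delta_t\in[0,1]$ is non-random, and $\mathcal F_t=\sigma(X_s,N_s,U_s: s\le t)$. The vectors $N_t$ and $U_t$ and the $\sigma$-algebra $\mathcal F_{t-1}\vee\sigma(X_t)$ are independent.

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\rho$ for the spectral radius. The letters $c,C$ denote positive constants which do not depend on time. The following condition is assumed throughout.

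**(A1)**

(i) $1\le\gamma_0\le\gamma_1\le\cdots$, $\gamma_t\to\infty$, and $\gamma_{t+1}/\gamma_t\to g\in[1,\infty)$.

(ii) $c\gamma_t\le \mathbb EN_{t,i}\le C\gamma_t$ for all $t,i$. Either (a) all $N_t$ are non-random, or (b) the $N_{t,i}$ are independent, each being Poisson or binomial with a fixed success probability in $(0,1)$.

(iii) The $U_t$ are identically distributed on $[0,\infty)^d$, with a Lebesgue density and a finite mean.

Logarithmic and polynomial trends have $g=1$. In case (a) put $q=d$, $G=B$ and $Y_t=X_t$. In case (b) put $q=2d$, $G=(B,I_d)$ and $Y_t=(X_t^\top,N_t^\top)^\top$. Then $Y_t\in\mathbb Z^q$ and, with non-random vectors $c_{s,t}$,
$$
\lambda_t=A^{t-s}\lambda_s+\sum_{j=s}^{t-1}A^{t-1-j}(GY_j+\delta_jU_j)+c_{s,t}. \tag{2.2}
$$
Let $K_L=(G,AG,\dots,A^{L-1}G)$. Our second standing condition is

**(A2)** $\rho(A+B)<1$, $A$ is invertible, and $K_d$ has rank $d$.

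The rank condition is automatic in case (b), and also if $B$ is invertible. Invertibility of $A$ rules out, in particular, the INARCH case, where $\lambda_{t+1}$ is just a function of $(X_t,Z_t)$.

### 2.2. A method for coupling the intensities

The process $(\lambda_t)$ is a Markov chain, with transition kernels which we denote by $\Pi_{s,t}$. Its coefficients of strong mixing and absolute regularity are therefore $\alpha(n)=\sup_k\alpha(k,n)$ and $\beta(n)=\sup_k\beta(k,n)$, where
$$
\alpha(k,n)=\sup_{E\in\sigma(\lambda_k),\,F\in\sigma(\lambda_{k+n})}|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|,
$$
$$
\beta(k,n)=\mathbb E\,d_{TV}\big(\Pi_{k,k+n}(\lambda_k,\cdot),\mathbb P^{\lambda_{k+n}}\big).
$$
They are non-increasing in $n$, and $\alpha(n)\le\min\{\beta(n),1/4\}$. The coefficient of absolute regularity of the full process $((\lambda_t,X_t,Z_t))_t$ at lag $n$ is at most $\beta(n-1)$. Our positive results thus carry over to the full process.

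Let $\lambda_k'$ be an independent copy of $\lambda_k$, and continue both chains by any coupling of their kernels. Then
$$
\beta(k,n)\le\mathbb P(\lambda_{k+n}\ne\lambda'_{k+n}). \tag{2.3}
$$
Debaly et al. (2023) make the counts of the two copies agree from some time on. The difference of the intensities is then multiplied by $A$ at every step, so it never reaches zero. We keep their division into three phases but change the last one.

**Phase 1.** The copies run independently. Their difference is of order $\sqrt{\gamma_k}$.

**Phase 2.** The copies share their covariates and Poisson processes. The difference becomes small compared with $\sqrt{\gamma_t}$.

**Phase 3.** We force $Y_t'-Y_t$ and $U_t'-U_t$ to take prescribed values which cancel the difference exactly.

In $L$ steps, Phase 3 can move the intensity by $K_Lu$, where $u$ is an integer vector of size up to about $\sqrt{\gamma_t}$. It can add a continuous correction of order $\delta_t$. The theorems below determine when such moves suffice, and show that mixing fails in all other cases.

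### 2.3. Absolute regularity of the intensity process

#### 2.3.1. Discrete covariates

If all eigenvalues of $A$ are algebraic integers, let $h$ be the largest modulus of any of their conjugates over $\mathbb Q$. Otherwise let $h=\infty$. Every eigenvalue satisfies $0<|\theta|<1$, and the product of the conjugates of a non-zero algebraic integer is a non-zero integer. Hence $h>1$.

**Theorem 2.1.** *Let $\delta_t=0$ for all $t$.*

*(i) If $g>h^2$, then $(\lambda_t)$ is absolutely regular and*
$$\lim_{n\to\infty}\alpha(n)^{1/n}=\lim_{n\to\infty}\beta(n)^{1/n}=h/\sqrt g .$$

*(ii) If $g\le h^2$, then $\alpha(n)=1/4$ for all $n\ge1$.*

In particular, the intensity is never strongly mixing if $g=1$.

#### 2.3.2. Covariates with a continuous part

For $w\in[0,\infty)$ consider the following condition, which keeps integer vectors away from the row space of $K_L$.

**(A3$_w$)** Either $w=0$, or there are $L\ge d$ and $c>0$ such that
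$$
|z-K_L^\top\xi|\ge c\,|z|^{-1/(2w)}\qquad\text{for all } z\in\mathbb Z^{Lq}\setminus\{0\},\ \xi\in\mathbb R^d .
$$

**Theorem 2.2.** *Let $\delta_t=\gamma_t^{-w}$ with $w\in[0,\infty)$.*

*(i) If (A3$_w$) holds, then $\beta(n)=O(\kappa^n)$ for some $\kappa<1$.*

*(ii) If (A3$_w$) fails, then $\alpha(n)=1/4$ for all $n\ge1$.*

Thus a perturbation of constant size always gives geometric absolute regularity, however small it is compared with the trend.

To evaluate (A3$_w$), let $\mathrm{ht}(P)$ be the largest modulus of a coefficient of a polynomial $P$. For $\theta\in\mathbb C$, let $r(\theta)$ be the least $r\in\mathbb N$ such that, for every $\nu>0$, some non-zero $P\in\mathbb Z[x]$ of degree at most $r$ satisfies
$$|P(\theta)|<(1+\mathrm{ht}(P))^{-\nu}.$$
If there is no such $r$, let $r(\theta)=\infty$.

By Liouville's inequality, $r(\theta)$ is the degree of $\theta$ if $\theta$ is algebraic. The transcendental numbers with $r(\theta)=m$ are the $U_m$-numbers of Mahler's classification. Almost every real number has $r(\theta)=\infty$, and so do $e$ and $1/e$; see Bugeaud (2004). Let $r(A)$ be the minimum of $r(\theta)$ over the eigenvalues of $A$.

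**Theorem 2.3.** *Condition (A3$_w$) holds if $1+2w\le r(A)/d$, and it fails if $1+2w>q\,r(A)$. In particular, it holds for every $w$ if and only if no eigenvalue of $A$ is algebraic or a $U$-number.*

*Remark 1.* The two bounds meet when $d=q=1$. For transcendental $A$, the value of the critical exponent in this case follows from Schleischitz (2017, Theorem 2.1). We give a direct proof because we also need the endpoint and the matrix case. For $q>1$, Theorem 2.2 is still an exact criterion, but the threshold is not determined by $A$ alone; see Proposition 3.2.

## 3. An application to the univariate model

Let $d=1$, $A=a>0$, $B=b>0$ and $a+b<1$. In every case below the counts are absolutely regular, by Doukhan et al. (2022, Corollary 3.2). For the intensity, strong mixing and geometric absolute regularity are equivalent by Theorems 2.1 and 2.2, so we simply say "mixing". The three theorems give at once the following classification.

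**Proposition 3.1.** *Let $Z_t=\gamma_t+\delta_tU_t$.*

*(i) For $\delta_t=0$, the intensity is mixing if and only if $a$ is an algebraic integer whose conjugates all have modulus less than $\sqrt g$.*

*(ii) For $\delta_t=\gamma_t^{-w}$, the intensity is mixing if and only if $w\le (r(a)-1)/2$.*

| $a$ | mixing for $\delta_t=0$ | mixing for $\delta_t=\gamma_t^{-w}$ |
|---|---|---|
| $1/2$ | never | $w=0$ |
| $1/\sqrt2$ | never | $w\le1/2$ |
| $(\sqrt5-1)/2$ | $g>(3+\sqrt5)/2$ | $w\le1/2$ |
| $2^{1/3}-1$ | $g>1+2^{1/3}+2^{2/3}$ | $w\le1$ |
| $1/e$ | never | all $w$ |

*Remark 2.* Mixing is not monotone in the amount of noise. For $a=(\sqrt5-1)/2$, the intensity is mixing if $Z_t=3^t$ or $Z_t=3^t+3^{-t/2}U_t$, but not if $Z_t=3^t+3^{-t}U_t$.

*Remark 3.* For every $g>1$, the countable set of parameters in (i) is dense in $(0,1-b)$. Indeed, take integers $0<i<j$. The positive root of $x^n+jx-i$ tends to $i/j$ as $n\to\infty$, and all roots have modulus at most $(i+j)^{1/(n-1)}$.

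For Poisson covariates, as in the statistical example of Debaly et al. (2023), the coefficient $b$ matters too.

**Proposition 3.2.** *Let $a$ be rational, $N_t\sim\mathrm{Poi}(\gamma_t)$, and $\delta_t=\gamma_t^{-w}$ with $w>0$. Then the intensity is mixing if and only if*
$$\inf_{l\in\mathbb N}\ l\,\mathrm{dist}(lb,\mathbb Z)^{2w}>0.$$

*Proof.* Here $G=(b,1)$ and $|z-K_1^\top\xi|\ge c|z_1-bz_2|$. So the condition implies (A3$_w$) with $L=1$. Conversely, let $j$ be the denominator of $a$ and take $\xi=j^Ll$. Then $K_L^\top\xi$ is within $C_L\,\mathrm{dist}(lb,\mathbb Z)$ of a non-zero integer vector of norm at most $C_Ll$. Hence (A3$_w$) implies the condition. ∎

For $w=1/2$, the condition says that $b$ is irrational with bounded partial quotients.

## 4. Proofs of the main results

Let $m_t=\mathbb E\lambda_t$ and $\zeta_t=Y_t-\mathbb E(Y_t\mid\mathcal F_{t-1})$. Lemma 5.1 shows that $\lambda_t-m_t$, $\zeta_t$ and $Y_t-\mathbb EY_t$ are of order $\sqrt{\gamma_t}$. It also provides sets $\mathcal G_t=[c_0\gamma_t,\infty)^d$ which contain $\lambda_t$ with high probability.

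Put $\omega(v)=d_{TV}(U_0,U_0+v)$. Since translation is continuous in $L^1$, we have $\omega(v)\to0$ as $v\to0$.

### 4.1. Two couplings

In the *synchronous coupling*, both copies use the same $(N_t,U_t)$ and read their counts from the same unit-rate Poisson processes. The vector of expected absolute differences of the intensities is then bounded at each step by $A+B$ times its previous value. For copies started from $x,x'$ at time $s$, this gives
$$
\mathbb E|\lambda_t'-\lambda_t|+\mathbb E|Y_t'-Y_t|\le C\,|(A+B)^{t-s}|\,|x'-x| . \tag{4.1}
$$
The next lemma implements Phase 3.

**Lemma 4.1.** *There is a constant $C_0$ with the following property. Let $s<t$, $x\in\mathcal G_s$ and $x'\in[0,\infty)^d$. Given $u_j\in\mathbb Z^q$ and $v_j\in\mathbb R^d$ for $s\le j<t$, define*
$$D_s=x'-x,\qquad D_{j+1}=AD_j+Gu_j+\delta_jv_j .$$
*Then the chains started from $x$ and $x'$ at time $s$ can be coupled so that*
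$$
\mathbb P(\lambda_t'-\lambda_t=D_t)\ge\Big(1-C_0\Big[\frac{|x'-x|}{\sqrt{\gamma_s}}+\sum_{j=s}^{t-1}\frac{|u_j|+|v_j|}{\sqrt{\gamma_j}}\Big]\Big)\prod_{j=s}^{t-1}(1-\omega(v_j)).
$$

*Proof.* The total variation distance between a unimodal law on $\mathbb Z$ and its unit shift equals its largest atom. For Poisson and binomial laws this is $O((1+\text{variance})^{-1/2})$. Moreover,
$$d_{TV}(\mathrm{Poi}(\mu),\mathrm{Poi}(\mu'))\le\min\big\{|\mu-\mu'|,\ \sqrt{2/e}\,|\sqrt\mu-\sqrt{\mu'}|\big\};$$
see Roos (2003, formula (5)). Hence, for $u\in\mathbb Z$,
$$
d_{TV}(\mathrm{Poi}(\mu)+u,\mathrm{Poi}(\mu'))\le C(|u|+|\mu-\mu'|)(1+\mu)^{-1/2}. \tag{4.2}
$$

First draw independent pairs $(U_j,U_j')$ with the correct marginals, such that the event $E=\{U_j'=U_j+v_j \text{ for all } j\}$ has probability $\prod_j(1-\omega(v_j))$. Then generate the pairs $(Y_j,Y_j')$ successively. Given the past and all $(U_i,U_i')$, they have the marginals prescribed by $\lambda_j$ and $\lambda_j'$, and they maximize the probability of $Y_j'=Y_j+u_j$. Each copy has the law given by (2.1).

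On $E$, as long as all these attempts have succeeded, $\lambda_j'-\lambda_j=D_j$. Put $\psi(y)=(1+\min_iy_i)^{-1/2}$. By (4.2), the conditional probability given $E$ that the first failure occurs at step $j$ is at most
$$
C(|u_j|+|D_j|)\big(\mathbb E(\psi(\lambda_j)\mid E)+\gamma_j^{-1/2}\big)\le C(|u_j|+|D_j|)\gamma_j^{-1/2}.
$$
For $j=s$ the last inequality holds because $x\in\mathcal G_s$. For $j>s$ it follows from $\psi(\lambda_j)\le\psi(N_{j-1})$, the independence of $N_{j-1}$ and $E$, and Lemma 5.1(iii). Finally,
$$|D_j|\le|A^{j-s}||x'-x|+C\sum_{i=s}^{j-1}|A^{j-1-i}|(|u_i|+|v_i|).$$
Since $\sum_i|A^i|<\infty$ and $(\gamma_j)$ is non-decreasing, summation over $j$ proves the lemma. ∎

Taking $x=x'=\lambda_s$ and a single non-zero control, we obtain for $s<t$, $u\in\mathbb Z^q$ and $v\in\mathbb R^d$ that
$$
d_{TV}\big(\lambda_t,\ \lambda_t+A^{t-1-s}(Gu+\delta_sv)\big)\le\mathbb P(\lambda_s\notin\mathcal G_s)+\omega(v)+C_0\frac{|u|+|v|}{\sqrt{\gamma_s}} . \tag{4.3}
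$$

### 4.2. Proof of Theorem 2.1

Define the additive groups $\Gamma_L=K_L\mathbb Z^{Lq}$ and $\Gamma=\bigcup_L\Gamma_L$. Then $A\Gamma\subseteq\Gamma$, and $\Gamma$ spans $\mathbb R^d$. By (2.2), $\lambda_t$ differs only by a non-random vector from
$$\Lambda_t=\sum_{j<t}A^{t-1-j}GY_j\in\Gamma .$$

**Lemma 4.2.** *The group $\Gamma$ is finitely generated if and only if $h<\infty$. In that case, the integer matrix $\widehat A$ which represents $A$ in a $\mathbb Z$-basis of $\Gamma$ has spectral radius $h$.*

*Proof.* If $h<\infty$, the characteristic polynomial of $A$ divides a monic integer polynomial, of degree $L$ say. This polynomial annihilates $A$, so $\Gamma=\Gamma_L$.

If $\Gamma$ is finitely generated, it is free. As it spans $\mathbb R^d$, an integer polynomial annihilates $\widehat A$ exactly when it annihilates $A$. So the minimal polynomial of $\widehat A$, which is monic with integer coefficients, is the monic rational polynomial of least degree annihilating $A$. Its roots are the conjugates of the eigenvalues of $A$. ∎

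**Step 1: the upper bound in (i).** Choose $h_1>h$ and $g_1<g$ with $h_1^2<g_1$, and choose $L$ with $\Gamma=\Gamma_L$. For $y\in\Gamma$, let $|y|_\Gamma$ be the Euclidean norm of its coordinates in a fixed $\mathbb Z$-basis. Then
$$|y|\le C|y|_\Gamma,\qquad |A^iy|_\Gamma\le Ch_1^i|y|_\Gamma,\qquad \gamma_{j+i}\ge cg_1^i\gamma_j\qquad(i,j\ge0).$$

Let $n>L$ and $s=k+n-L$. Generate $Y_j$ and $Y_j'$ independently for $j<k$, and synchronously for $k\le j<s$. By Lemma 5.1 and (4.1), $\mathbb E|Y_j'-Y_j|\le C\sqrt{\gamma_{\min(j,k)}}$. Therefore $D=\lambda_s'-\lambda_s\in\Gamma$ satisfies
$$
\mathbb E|D|_\Gamma\le C\sum_{j<s}h_1^{s-j}\sqrt{\gamma_{\min(j,k)}}\le Ch_1^n\sqrt{\gamma_k}.
$$

Since $\Gamma$ is free, the surjection $K_L:\mathbb Z^{Lq}\to\Gamma$ has an additive right inverse. So there is an integer vector $u$ with $K_Lu=-A^LD$ and $|u|\le C|D|_\Gamma$. Use its blocks as $u_{k+n-1},\dots,u_s$ in Lemma 4.1, with all $v_j=0$. Then $D_{k+n}=0$, and (2.3) gives, uniformly in $k$,
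$$
\beta(k,n)\le C/\gamma_s+C\,\mathbb E|D|_\Gamma/\sqrt{\gamma_s}\le C(h_1/\sqrt{g_1})^n .
$$
Hence $\limsup_n\beta(n)^{1/n}\le h/\sqrt g$.

**Step 2: a martingale which is a function of the state.** Let $h<\infty$. A left eigenvector of $\widehat A$ yields a non-zero additive map $\phi:\Gamma\to\mathbb C$ with $\phi(Ay)=\theta\phi(y)$ and $|\theta|=h$. Write $\phi(Gu)=f^\top u$ for $u\in\mathbb Z^q$. Then $f\neq0$, since $\phi\ne0$. Let $f_1$ consist of the first $d$ entries of $f$, and put
$$
\chi^\top=f_1^\top(\theta I-A-B)^{-1},\qquad S_t=\phi(\Lambda_t)-\mathbb E\phi(\Lambda_t)+\chi^\top(\lambda_t-m_t).
$$
We have $\phi(\Lambda_{t+1})=\theta\phi(\Lambda_t)+f^\top Y_t$ and $\lambda_{t+1}-m_{t+1}=(A+B)(\lambda_t-m_t)+G\zeta_t$. It follows that
$$S_{t+1}=\theta S_t+\ell^\top\zeta_t,\qquad \ell=f+G^\top\chi .$$
If $\ell=0$, then $f_1^\top=-\chi^\top B$, so $\chi^\top(\theta I-A)=0$. As $|\theta|>1>\rho(A)$, this forces $\chi=0$ and then $f=0$. Thus $\ell\ne0$.

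The martingale
$$M_t=\theta^{-t}S_t=\sum_{j<t}\theta^{-j-1}\ell^\top\zeta_j$$
is, at each time $t$, a function of $\lambda_t$. Put $\sigma_j=h^{-j}\sqrt{\gamma_j}$ and $\tau_t^2=\sum_{j<t}\sigma_j^2$. The matrix $\mathrm{Cov}(\zeta_j)$ is diagonal with entries in $[c\gamma_j,C\gamma_j]$. Together with Lemma 5.1 and Burkholder's inequality, this gives
$$
\mathbb E|M_t|^2\ge c\tau_t^2,\qquad \|M_t\|_{L^p}\le C_p\tau_t\quad(p\ge2).
$$

**Step 3: the lower bound in (i).** Apply the covariance inequality for strongly mixing variables (Doukhan 1994, Section 1.2.2, Theorem 3) to real and imaginary parts. For $p>2$ it yields
$$
c\le \mathbb E|M_1|^2=\mathbb E\big[M_1\overline{M_{n+1}}\big]\le C\alpha(n)^{1-2/p}\|M_1\|_{L^p}\|M_{n+1}\|_{L^p}\le C_p\,\alpha(n)^{1-2/p}\tau_{n+1}.
$$
If $g>h^2$, then $\tau_{n+1}^{1/n}\to\sqrt g/h$. Letting $n\to\infty$ and then $p\to\infty$ gives $\liminf_n\alpha(n)^{1/n}\ge h/\sqrt g$. This proves (i).

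**Step 4: part (ii) for $h<\infty$.** Fix $n$. Now $\sigma_{k+1}/\sigma_k\to\sqrt g/h\le1$, and $\mathbb E|M_{k+n}-M_k|^2\le C_n\sigma_k^2$. Let $k\to\infty$ along a subsequence on which $(h/\theta)^k$ converges and $\mathrm{Cov}(\zeta_{k-j})/\gamma_{k-j}$ converges for every $j\ge1$.

We have $(\lambda_t-m_t)/\gamma_t\to0$ in probability. By the central limit theorem for Poisson and binomial laws, the conditional characteristic function of $\zeta_{k-j}/\sqrt{\gamma_{k-j}}$ given $\mathcal F_{k-j-1}$ therefore converges in probability to that of a fixed centred Gaussian law. This law has covariance at least $cI$.

Fix $J$. By successive conditioning, the conditional law of $(M_k-M_{k-J})/\sigma_k$ given $\mathcal F_{k-J-1}$ converges weakly, in probability, to a centred Gaussian law on $\mathbb C$ with second absolute moment at least $cJ$. Either its real part or its imaginary part has variance at least $cJ/2$ for infinitely many $J$. Let $T_k$ be the corresponding part of $M_k$. Since $M_{k-J}$ is $\mathcal F_{k-J-1}$-measurable, for these $J$ and every $R>0$,
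$$\limsup_k\ \sup_x\ \mathbb P(|T_k-x|\le R\sigma_k)\le CR/\sqrt J .$$
So the left-hand side is zero.

Let $x_k$ be a median of $T_k$. Then $\mathbb P(T_k\le x_k)\to1/2$. By Chebyshev's inequality, the symmetric difference of $\{T_k\le x_k\}$ and $\{T_{k+n}\le x_k\}$ has probability at most $o(1)+C_n/R^2$ for every $R$. Hence $\alpha(k,n)\to1/4$ along the subsequence.

**Step 5: part (ii) for $h=\infty$.** Fix $n$. By Lemma 4.2, the countable group $\Gamma/\Gamma_n$ is infinite. Let $W_k$ be the class of $\Lambda_{k+n}$ in this group. It is also the class of $A^n\Lambda_k$. Thus $W_k$ is a function of $\lambda_k$ as well as of $\lambda_{k+n}$.

By (4.3), $d_{TV}(\Lambda_t,\Lambda_t+y)\to0$ as $t\to\infty$ for $y=A^jGu$. By the triangle inequality, the same holds for every $y\in\Gamma$. Using $J$ elements $y$ from distinct classes, we get
$$J\max_x\mathbb P(W_k=x)\le1+o(1).$$
So the largest atom of $W_k$ tends to zero, and there are events $E_k\in\sigma(W_k)$ with $\mathbb P(E_k)\to1/2$. Hence $\alpha(k,n)\ge \mathbb P(E_k)-\mathbb P(E_k)^2\to1/4$. ∎

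### 4.3. Proof of Theorem 2.2

Part (i) rests on the following overlap estimate.

**Lemma 4.3.** *Let $\delta_t=\gamma_t^{-w}$ and assume (A3$_w$). For every $R>0$ there are $n_0,t_0\in\mathbb N$ and $\pi_0>0$ such that*
$$d_{TV}\big(\Pi_{t,t+n_0}(x,\cdot),\Pi_{t,t+n_0}(x',\cdot)\big)\le1-\pi_0$$
*whenever $t\ge t_0$ and $|x'-x|\le R\sqrt{\gamma_t}$.*

*Proof.* We choose $\epsilon>0$, $J\ge L$ and $t_0$ below, in this order. Run the synchronous coupling from time $t$ to time $s=t+n_1$. By (4.1) and Lemma 5.1(iii), there is $n_1=n_1(R,\epsilon)\ge1$ such that, for large $t$, with probability at least $1/2$,
$$\lambda_s\in\mathcal G_s\qquad\text{and}\qquad |D|\le\epsilon\sqrt{\gamma_s},\quad\text{where } D=\lambda_s'-\lambda_s .$$

Fix such states and put $T=s+J$. We apply Lemma 4.1 on the times $s,\dots,s+2J$, with integer controls only at $T,T-1,\dots,T-L+1$. If $u$ is the vector of these controls, the final difference is
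$$
D_{s+2J+1}=A^J\Big(A^{J+1}D+K_Lu+\sum_{|i|\le J}\delta_{T-i}A^iv_{T-i}\Big). \tag{4.4}
$$
For large $t$ we may use Lemma 5.2 with $y=-A^{J+1}D$ and $H=\epsilon\sqrt{\gamma_T}$. It gives $u$ such that $\Delta=A^{J+1}D+K_Lu$ satisfies
$$|u|\le C\epsilon\sqrt{\gamma_T},\qquad |\Delta|\le C\epsilon^{-2w}\delta_T,$$
where $C$ depends on neither $\epsilon$ nor $J$. We can therefore fix $\epsilon$, independently of $J$, so that
$$C_0\Big[|D|/\sqrt{\gamma_s}+\sum_j|u_j|/\sqrt{\gamma_j}\Big]\le1/4 .$$

Next, let $(v_j)$ be the solution of least Euclidean norm of $\sum_{|i|\le J}\delta_{T-i}A^iv_{T-i}=-\Delta$. Then
$$\sum_j|v_j|^2\le \frac{|\Delta|^2}{\delta_T^2\,\mu}\le\frac{C\epsilon^{-4w}}{\mu},$$
where $\mu$ is the smallest eigenvalue of $\sum_{|i|\le J}(\delta_{T-i}/\delta_T)^2A^i(A^i)^\top$. As $t\to\infty$, this matrix tends to
$$\mathcal W_J=\sum_{|i|\le J}\widetilde A^i(\widetilde A^i)^\top,\qquad \widetilde A=g^wA .$$

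Suppose that $(\widetilde A^\top)^i\xi\to0$ both as $i\to\infty$ and as $i\to-\infty$. Then $\xi$ lies in both the stable and the unstable subspace of $\widetilde A^\top$, so $\xi=0$. Hence $\xi^\top\mathcal W_J\xi$ increases to infinity for every $\xi\ne0$. By compactness of the unit sphere, the smallest eigenvalue of $\mathcal W_J$ tends to infinity.

We may thus fix $J$, and then $t_0$, so that for $t\ge t_0$ we have $\omega(v_j)\le1/2$ for all $j$ and $C_0\sum_j|v_j|/\sqrt{\gamma_j}\le1/4$. The expression (4.4) vanishes, so by Lemma 4.1 the copies meet with conditional probability at least $2^{-2J-2}$. The lemma follows with $n_0=n_1+2J+1$ and $\pi_0=2^{-2J-3}$. ∎

*Proof of Theorem 2.2(i).* We follow the argument of Hairer and Mattingly (2011), which does not need time-homogeneity. Let $V_t$ and $\rho_1$ be as in Lemma 5.1. Iterating that lemma gives $C_*>0$ such that
$$\Pi_{s,t}V_t\le\rho_1V_s+C_*/2\qquad\text{for all } s<t .$$
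Put $R=2C_*/(1-\rho_1)$. The inequality $V_t(x)+V_t(x')\le R$ implies $|x'-x|\le CR\sqrt{\gamma_t}$. Take $n_0,t_0,\pi_0$ from Lemma 4.3 for the radius $CR$.

Run two copies independently up to time $s_0=\max(k,t_0)$. Between the times $s_l=s_0+ln_0$, couple their kernels maximally. With $\eta=\pi_0/(2C_*)$, set
$$\Sigma_l=V_{s_l}(\lambda_{s_l})+V_{s_l}(\lambda_{s_l}'),\qquad \Phi_l=\mathbf 1(\lambda_{s_l}\ne\lambda'_{s_l})(1+\eta\Sigma_l).$$
Equal copies stay equal. If the copies differ at time $s_l$, the conditional expectation of $\Phi_{l+1}$ is at most
$$
\begin{cases}1-\pi_0/2+\rho_1\eta\Sigma_l&\text{if }\Sigma_l\le R,\\[2pt] 1+\tfrac12(1+\rho_1)\eta\Sigma_l&\text{if }\Sigma_l>R.\end{cases}
$$
Both expressions are at most $\kappa_0\Phi_l$, where
$$\kappa_0=\max\Big\{1-\frac{\pi_0}2,\ \rho_1,\ \frac{1+\frac12(1+\rho_1)\eta R}{1+\eta R}\Big\}<1 .$$
Since $\mathbb E\Phi_0$ is bounded in $k$, (2.3) yields $\beta(n)\le C\kappa_0^{\lfloor(n-t_0)/n_0\rfloor}$ for $n\ge t_0$. ∎

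*Proof of Theorem 2.2(ii).* Here $w>0$, and it suffices to treat a fixed $n\ge d$. There are sequences $z_l\in\mathbb Z^{nq}\setminus\{0\}$, $\xi_l\in\mathbb R^d$ and $\epsilon_l\downarrow0$ with
$$|z_l-K_n^\top\xi_l|\le\epsilon_l^2|z_l|^{-1/(2w)} .$$
As $K_n^\top$ is injective, $c|z_l|\le|\xi_l|\le C|z_l|$ for large $l$. Let $t_l$ be the first $t$ with $\sqrt{\gamma_t}\ge|z_l|^{1/(2w)}/\epsilon_l$. We drop the index $l$, and all limits refer to $l\to\infty$. Since $\gamma_{t+1}/\gamma_t$ is bounded,
$$
t\to\infty,\qquad|\xi|\ge c,\qquad\sqrt{\gamma_t}\,|z-K_n^\top\xi|\to0,\qquad\delta_t|\xi|\to0. \tag{4.5}
$$

Put $a_s=|(A^\top)^{t-s}\xi|$ for $0\le s\le t$. Since $A$ is invertible, $c\le a_{s+1}/a_s\le C$. The properties (4.5) persist if $(z,\xi)$ is multiplied by integers which tend to infinity slowly enough. After passing to a subsequence, we may therefore assume that either $a_0\to\infty$ or $a_0\to0$.

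We claim that for every $y\in(0,1)$ there are numbers $y_l\to y$ with
$$
d_{TV}(\xi^\top\lambda_t,\ \xi^\top\lambda_t+y_l)\to0. \tag{4.6}
$$

If $a_0\to\infty$, there are vectors $v\to0$ with $\delta_0\xi^\top A^{t-1}v=y$. Then (4.6) follows from (4.3) with $s=0$ and $u=0$.

If $a_0\to0$, let $s$ be the first index with $a_s\ge\gamma_s^{-1/4}$. It exists for large $l$ because $a_t\ge c$, and $s\to\infty$ because $a_s\le C^sa_0$. By minimality, $a_s\le C\gamma_s^{-1/4}$. Since $K_d$ has rank $d$, there are $0\le j<d$ and a coordinate vector $e_i$ such that $\vartheta=\xi^\top A^{t-s+j}Ge_i$ satisfies
$$c\gamma_s^{-1/4}\le|\vartheta|\le C\gamma_s^{-1/4}.$$
Apply (4.3) at time $s-1-j$ with $u=\lfloor y/\vartheta\rfloor e_i$ and $v=0$. The right-hand side is $O(\gamma_s^{-1/4})$, and $\xi^\top\lambda_t$ is shifted by $y+O(\gamma_s^{-1/4})$. This proves (4.6).

Taking $y=1/(2\nu)$ in (4.6) shows that $\mathbb E\exp(2\pi\mathrm i\nu\,\xi^\top\lambda_t)\to0$ for every $\nu\in\mathbb N$. So $\xi^\top\lambda_t$ modulo 1 converges in law to the uniform distribution.

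On the other hand, let $\mathbf Y$ be the integer vector with blocks $Y_{t-1},\dots,Y_{t-n}$. Since $z^\top\mathbf Y$ is an integer, (2.2) gives, modulo 1 and with a non-random $c_l$,
$$
\xi^\top\lambda_t\equiv\xi^\top A^n\lambda_{t-n}+c_l+(K_n^\top\xi-z)^\top(\mathbf Y-\mathbb E\mathbf Y)+\sum_{j=t-n}^{t-1}\delta_j\,\xi^\top A^{t-1-j}U_j .
$$
The last two terms tend to zero in $L^1$, by (4.5) and Lemma 5.1. Consider the events
$$\{\xi^\top\lambda_t\in[0,\tfrac12)+\mathbb Z\}\qquad\text{and}\qquad\{\xi^\top A^n\lambda_{t-n}+c_l\in[0,\tfrac12)+\mathbb Z\}.$$
Their probabilities tend to $1/2$, and the probability of their symmetric difference tends to zero. Hence $\alpha(t-n,n)\to1/4$. ∎

### 4.4. Proof of Theorem 2.3

*The sufficient condition.* Let $w>0$ and $m=\lceil d(1+2w)\rceil-1$, so that $d\le m<r(A)$. By the definition of $r(A)$ and Cramer's rule, there is $\nu>0$ such that
$$
|S(A)^{-1}|\le C\,\mathrm{ht}(S)^\nu\qquad\text{for all non-zero } S\in\mathbb Z[x]\text{ of degree at most } m. \tag{4.7}
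$$

Let $H\ge1$ and $n\in\mathbb N$. More than $H^{n+1}$ integer polynomials of degree at most $n$ have all coefficients in $[0,H]$. Their values at $A$ lie in a ball of radius $C_nH$ in the space $\mathbb R[A]$, which has dimension at most $d$. By the pigeonhole principle, there is a non-zero $P_n\in\mathbb Z[x]$ with
$$\deg P_n\le n,\qquad \mathrm{ht}(P_n)\le H,\qquad |P_n(A)|\le C_nH^{1-(n+1)/d}.$$

Put $P=P_m$, and fix $n$ with $(n+1)/d\ge\nu+1+2w$. Factor $P_n=S_1\cdots S_kQ$ in $\mathbb Z[x]$, where $k\ge0$, $1\le\deg S_i\le m$, and $Q$ has no non-constant factor of degree at most $m$. Gelfond's inequality (Bugeaud 2004, Appendix A) gives
$$\mathrm{ht}(S_1)\cdots\mathrm{ht}(S_k)\,\mathrm{ht}(Q)\le C_n\,\mathrm{ht}(P_n).$$
Together with (4.7), this shows that
$$\mathrm{ht}(P),\ \mathrm{ht}(Q)\le CH,\qquad |P(A)|,\ |Q(A)|\le CH^{-2w}.$$
The polynomials $P$ and $Q$ are coprime over $\mathbb Q$. Put $L=m+n$, which does not depend on $H$. By a dimension count, the polynomials $x^iP$ and $x^iQ$ of degree less than $L$ span all polynomials of degree less than $L$.

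Now let $z\in\mathbb Z^{Lq}\setminus\{0\}$ have blocks $z_0,\dots,z_{L-1}$, and let $\eta=|z-K_L^\top\xi|$. We may assume $\eta\le1$, so that $|\xi|\le C|z|$. One of the spanning polynomials, say $R=\sum_jR_jx^j$, satisfies $\sum_jR_jz_j\ne0$. This is an integer vector, so
$$
1\le\Big|\sum_jR_jz_j\Big|\le|G^\top R(A)^\top\xi|+CH\eta\le C'(H^{-2w}|z|+H\eta),
$$
where $C'\ge1$ does not depend on $H$. The choice $H=(2C'|z|)^{1/(2w)}$ yields $\eta\ge c|z|^{-1/(2w)}$, which is (A3$_w$).

*The necessary condition.* Let $\theta$ be an eigenvalue with $r=r(\theta)=r(A)$, and assume $1+2w>qr$. Choose $v\in\mathbb C^d$ with $A^\top v=\theta v$ and $\mathrm{Re}\,v\ne0$. Put $y_j=\mathrm{Re}(\theta^jG^\top v)\in\mathbb R^q$, and fix $L\ge d$.

For $\nu\in\mathbb N$, choose a non-zero $P\in\mathbb Z[x]$ of degree at most $r$ with
$$|P(\theta)|<H^{-qr},\qquad\text{where } H=(1+\mathrm{ht}(P))^\nu .$$
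As $|\theta|<1$, we may multiply $P$ by a power of $x$ and assume that its degree is exactly $r$. Let $p$ be its leading coefficient. Division with remainder gives, for $0\le j<L$,
$$p^Lx^j=T_j(x)P(x)+\sum_{i<r}R_{ji}x^i ,$$
where the $R_{ji}$ and the coefficients of $T_j$ are integers of modulus at most $C\,\mathrm{ht}(P)^L\le CH^{L/\nu}$.

There is a real number $\tau\in[c,CH^{qr-1}]$ such that all coordinates of $\tau y_0,\dots,\tau y_{r-1}$ are within $1/H$ of integers. This is trivial if all coordinates vanish. Otherwise, divide by the modulus of a non-zero coordinate and apply Dirichlet's theorem to the remaining $qr-1$ coordinates.

For $\xi=p^L\tau\,\mathrm{Re}\,v$, the $j$th block of $K_L^\top\xi$ is
$$\tau p^Ly_j=\sum_{i<r}R_{ji}\,\tau y_i+O\big(\tau H^{L/\nu}|P(\theta)|\big).$$
So there is an integer vector $z$ with
$$|z-K_L^\top\xi|\le CH^{L/\nu-1},\qquad |z|\le CH^{L/\nu+qr-1}.$$
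Let $\nu\to\infty$, and note that $H\ge2^\nu$. Since $|K_L^\top\xi|\ge c$, we have $z\ne0$ for large $\nu$. Moreover,
$$|z|\,|z-K_L^\top\xi|^{2w}\le CH^{qr-1-2w+(1+2w)L/\nu}\to0 .$$
As $L$ was arbitrary, (A3$_w$) fails. ∎

## 5. A few auxiliary results

Fix a norm $|\cdot|_*$ on $\mathbb R^d$ in which $A+B$ has operator norm less than some $\rho_1<1$. Put $V_t(x)=|x-m_t|_*/\sqrt{\gamma_t}$.

**Lemma 5.1.** *Let $p=1$. If $\delta_t=0$ for all $t$, any $p\in[1,\infty)$ is allowed.*

*(i) $c\gamma_t\le m_{t,i}\le C\gamma_t$ for all $t$ and $i$.*

*(ii) For all $x\in[0,\infty)^d$,*
$$\mathbb E\big(V_{t+1}(\lambda_{t+1})^p\mid\lambda_t=x\big)^{1/p}\le\rho_1V_t(x)+C_p .$$
*The $L^p$ norms of $\lambda_t-m_t$, $\zeta_t$ and $Y_t-\mathbb EY_t$ are at most $C_p\sqrt{\gamma_t}$.*

*(iii) There is $c_0>0$ such that the sets $\mathcal G_t=[c_0\gamma_t,\infty)^d$ satisfy $\lambda_0\in\mathcal G_0$ and, for all $x$ and $t\ge1$,*
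$$\mathbb P(\lambda_t\notin\mathcal G_t\mid\lambda_{t-1}=x)\le\mathbb P(N_{t-1}\notin\mathcal G_t)\le C/\gamma_t .$$

*Proof.* Part (i) follows from $m_{t+1}=(A+B)m_t+\mathbb EZ_t$, since $(\gamma_t)$ is non-decreasing with bounded ratios.

For (ii), given $\lambda_t=x$, we have
$$\lambda_{t+1}-m_{t+1}=(A+B)(x-m_t)+B(X_t-x)+Z_t-\mathbb EZ_t .$$
A Poisson or binomial variable with mean $\mu$ deviates from $\mu$ by at most $C_p(1+\sqrt\mu)$ in $L^p$. So the random terms have $L^p$ norm at most $C_p(\sqrt{|x|}+\sqrt{\gamma_t})$. For any $\epsilon>0$,
$$\sqrt{|x|}\le C\sqrt{\gamma_t}+\epsilon|x-m_t|+1/\epsilon .$$
A small $\epsilon$ gives the first assertion. By Minkowski's inequality and $V_0(\lambda_0)=0$, the sequence $V_t(\lambda_t)$ is then bounded in $L^p$. The bounds for $\zeta_t$ and $Y_t-\mathbb EY_t$ follow from the same moment estimate.

Part (iii) follows from the coordinatewise inequality $\lambda_t\ge N_{t-1}$ and Chebyshev's inequality. ∎

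**Lemma 5.2.** *Assume (A3$_w$), with $L=d$ if $w=0$. For all $y\in\mathbb R^d$ and $H\ge1$, there is $u\in\mathbb Z^{Lq}$ with*
$$|u|\le C(|y|+H),\qquad|K_Lu-y|\le CH^{-2w}.$$

*Proof.* Choose a real vector $x_0$ with $K_Lx_0=y$ and $|x_0|\le C|y|$. If $w=0$, round $x_0$ to the nearest integer vector.

If $w>0$, equip $\mathbb R^{Lq}$ with the Euclidean structure given by $\|x\|^2=H^{-2}|x|^2+H^{4w}|K_Lx|^2$. The dual norm satisfies
$$\|z\|_{\rm dual}^2=\min_\xi\big\{H^2|z-K_L^\top\xi|^2+H^{-4w}|\xi|^2\big\}.$$
Let $z$ be a non-zero integer vector with $\|z\|_{\rm dual}\le1$. Then $|z|\le CH^{2w}$, and (A3$_w$) gives $H|z-K_L^\top\xi|\ge c$ for all $\xi$. So every non-zero integer vector has dual norm at least $c$, uniformly in $H$.

The covering radius of a lattice in an $N$-dimensional Euclidean space, multiplied by the length of a shortest non-zero vector of the dual lattice, is at most $N/2$ (Banaszczyk 1993). Hence some $u\in\mathbb Z^{Lq}$ satisfies $\|u-x_0\|\le C$, which gives both inequalities. ∎
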